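# Inference Error in β-VAE Can Take Any Shape: Examples with Two Linearly Mixed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of latent variable inference in β-VAE is commonly described as improving up to an optimal β and then deteriorating. We show that no such law holds, even at the global optimum of the population objective in a correctly specified, identifiable model. Our examples have two independent sources mixed along any two non-orthogonal directions, an affine decoder, and a factorized encoder. At high signal-to-noise ratio, a suitable Gaussian-mixture prior makes the true inference error follow any prescribed nonnegative continuous curve on a compact range of β, up to scale and arbitrarily small error. Meanwhile, the ELBO gap and the reconstruction error stay arbitrarily close to fixed smooth curves. The effect disappears with a full-covariance encoder. For arbitrary architectures with fixed Gaussian decoder noise, we also bound the number of switches between good and bad inference that survive an optimization error δ. For a fixed range of β and a bounded ELBO gap, this number is O(δ^{-1/2}), and our examples attain that order.

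## I. Introduction

When data are produced by a few statistically independent factors, a natural goal of representation learning is to give each factor its own coordinate. The Variational Autoencoder (VAE) [1] and its extension β-VAE [2] are widely used for this purpose. Their encoders make the latent variables independent *given the data*. The true factors usually lack this property, and the hyperparameter β affects how the conflict is resolved.

Sikka, Zhong, Yin and Pehlevan [3] studied this conflict through two divergences: from the encoder to the model posterior, and from the encoder to the ground-truth posterior. They proved that reconstruction worsens with β, that the Evidence Lower Bound (ELBO) peaks at β = 1, and that β = 1 gives the best inference for a fixed decoder. For a trained decoder, they argued heuristically and numerically that the data likelihood decreases with β and that the inference error has a finite optimal β.

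Related theory explains parts of this picture. Linear models with Gaussian priors can be solved exactly [4], [5], and failure at large β has been attributed to a collapse of the information in the code [6]. Factorized encoders are known to favor orthogonal decoders [7], [8], [9], and Stühmer et al. [10] argue that this bias grows with β. Disentangling can also fail because the model is unidentifiable [11] or because the global optimum is biased [12]. To our knowledge, none of this work determines which dependences on β are possible.

We ask whether the results of [3] can be strengthened to a statement about the shape of the inference error, the location of its minimum, or the near-optimality of β = 1. The answer is negative in all three cases. Our contributions are the following.

1. We construct identifiable two-source linear models in which the true inference error at the global optimum approximates any prescribed continuous shape on a compact range of β. The data likelihood can oscillate as well.
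2. In these models the optimal β can be placed arbitrarily near any point of (0, ∞), and it can beat β = 1 by an unbounded factor.
3. We bound the number of switches between good and bad inference that survive an optimization error δ, and show that the order δ^{-1/2} of the bound is attained.

The examples use affine decoders, high signal-to-noise ratio, and a prior equal to the source distribution. That distribution is a Gaussian mixture designed for the given curve and signal-to-noise ratio. The aim of prescribing a whole curve follows work on generalization curves in linear regression [13], though our construction is different.

Section II fixes notation. Section III gives the constraints that hold for every architecture. Section IV presents the examples, and Section V discusses them. The longer proofs are in the appendices.

## II. Variational Inference and Its Errors

Data in ℝ^N are generated as $x=f_{\rm true}(s)+\eta$, where $\eta\sim\mathcal N(0,I)$ and the sources $s$ have a product law $p$. We assume that $x$ has finite second moment, and write $H$ for its differential entropy.

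A *model* is a decoder $\mathcal N(f(z),I)$ together with an encoder $q(z|x)$, each chosen from its own family. The prior is the true source law $p$, and the decoder family contains $f_{\rm true}$. Expectations are over $s$, $\eta$ and $z\sim q(\cdot|x)$. Table I lists the quantities we use. The names MIE and TIE are from [3].

| Term | Expression |
|---|---|
| Reconstruction error $\mathcal E$ | $\frac12\mathbb E\lVert x-f(z)\rVert^2$ |
| Rate $R$ | $\mathbb E\,D_{KL}(q(z\mid x)\,\Vert\, p(z))$ |
| Model Inference Error (MIE) | $\mathbb E\,D_{KL}(q(z\mid x)\,\Vert\, p_f(z\mid x))$ |
| True Inference Error (TIE) | $\mathbb E\,D_{KL}(q(z\mid x)\,\Vert\, p_{f_{\rm true}}(z\mid x))$ |
| Data Likelihood Error (DLE) | $D_{KL}(p(x)\,\Vert\, p_f(x))$ |
| ELBO gap $\Delta$ | $-H-\mathbb E\,{\rm ELBO}={\rm DLE}+{\rm MIE}$ |

*Table I. Quantities attached to a model.*

Throughout, $\gamma=1/\beta$. Maximizing the β-VAE objective is equivalent to minimizing

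$$F_\gamma=\gamma\mathcal E+R+\tfrac N2\log 2\pi-H. \tag{1}$$

A model is *optimal* at β if it minimizes $F_\gamma$ globally, and *δ-optimal* if it comes within δ of the minimum. Note that $\Delta=F_1$, and that TIE is the value of $F_1$ when $f$ is replaced by $f_{\rm true}$. Hence

$$\Delta=F_\gamma+(1-\gamma)\mathcal E,\qquad {\rm TIE}=\Delta+\tfrac12\mathbb E\|x-f_{\rm true}(z)\|^2-\mathcal E. \tag{2}$$

As is well known [4], β acts as a decoder variance:

$$F_\gamma+\tfrac N2\log\beta=D_{KL}\big(p(x)q(z|x)\,\|\,p(z)\mathcal N(x;f(z),\beta I)\big)\ge0. \tag{3}$$

Applying (3) at $2\beta$, with $F_{\gamma/2}=F_\gamma-\gamma\mathcal E/2$, shows that every model satisfies

$$\mathcal E\le\beta\,(2F_\gamma+N\log 2\beta). \tag{4}$$

## III. How β Constrains Inference in Every Architecture

In this section the two families are arbitrary. We assume only that optimal models exist and have finite objective. The first proposition restates results of [3] without derivatives and adds a lower bound on TIE.

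**Proposition 1.** *Along optimal models, $\mathcal E$ is nondecreasing in β. The gap $\Delta$ is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Moreover ${\rm TIE}\ge\Delta$.*

*Proof.* Take optimal models at β and β′, and mark the second with primes. Adding their optimality inequalities gives $(\gamma-\gamma')(\mathcal E'-\mathcal E)\ge0$. If β lies between 1 and β′, then
$$\Delta'=F'_\gamma+(1-\gamma)\mathcal E'\ge F_\gamma+(1-\gamma)\mathcal E=\Delta.$$
An optimal decoder reconstructs at least as well as $f_{\rm true}$ from the same encoder, so (2) gives the last claim. ∎

Next we limit how often inference can alternate between good and bad. We say that there are *$n$ δ-robust switches* in an interval $J$ if there are $\beta_0<\dots<\beta_n$ in $J$ and a threshold with the following property. The TIE of every δ-optimal model at $\beta_i$ lies strictly on one side of the threshold for even $i$, and strictly on the other side for odd $i$.

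**Proposition 2.** *If there are $n$ δ-robust switches in $[\beta_-,\beta_+]$, where $\beta_+\ge1$, then*
$$n^2\le\frac{\beta_+}{\beta_-}\cdot\frac{\Delta(1)+\frac N2\log2\beta_+}{\delta},$$
*where $\Delta(1)$ is the optimal ELBO gap at β = 1.*

*Proof.* An optimal model at one of $\beta_i,\beta_{i+1}$ is not δ-optimal at the other. Adding the two resulting inequalities gives $(\gamma_i-\gamma_{i+1})(\mathcal E_{i+1}-\mathcal E_i)>2\delta$. Taking square roots, summing, and applying Cauchy–Schwarz yields
$$2\delta n^2\le\gamma_0\mathcal E_n\le\mathcal E(\beta_+)/\beta_-.$$
Since $\beta_+\ge1$, we have $\min F_{1/\beta_+}\le\min F_1=\Delta(1)$. Now apply (4). ∎

The order δ^{-1/2} is that of approximate solution paths for concavely parameterized problems [14]. What (4) adds is a constant that depends on the architecture and the signal strength only through $\Delta(1)$.

## IV. Analytical Results

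### A. Two linearly mixed sources

Let $A\in\mathbb R^{N\times2}$ have linearly independent, non-orthogonal columns $a_1,a_2$. Changing the sign of one source, we assume $a_1\cdot a_2>0$. The data and the decoders are

$$x=MAs+\eta,\qquad f(z)=M(Dz+b). \tag{5}$$

Here $M$ is the signal amplitude, and $D=[d_1,d_2]\in\mathbb R^{N\times2}$ and $b\in\mathbb R^N$ are unconstrained.

The encoder is an arbitrary measurable map from $x$ to a class of distributions. For a *factorized* encoder, this class is either the diagonal Gaussians or all product laws. For a *full* encoder, it is either all Gaussians or all laws. Our results hold for each choice.

The prior of $z_1$ will be symmetric, and we fix the sign of $z_1$ by requiring $\mathbb E z_1s_1\ge0$. Both sources will be non-Gaussian, so the data determine $A$ up to the order and scale of its columns [15].

Define
$$\kappa=-\log\sin\angle(a_1,a_2),\qquad\varphi(\beta)=\beta-1-\log\beta,\qquad\Lambda(\omega)=\log\frac{\|a_1\|}{\|a_1-a_2\tan\omega\|}.$$
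Because $a_1\cdot a_2>0$, the inequality

$$\Lambda(\omega)>\log\sec\omega \tag{6}$$

holds for small $\omega>0$. Let $\omega_A\in(0,\pi/2)$ be the first positive angle at which it fails.

This angle need not be small. For the matrix $A_{ij}=(1+\delta_{ij})/2$ with $N=128$ used in [3], condition (6) reads $t+t/(1+t^2)<260/131$, where $t=\tan\omega$. It holds for $0<t\le3/2$, so $\omega_A>56^\circ$.

### B. The inference error can follow any continuous curve

**Theorem 3.** *Fix $A$ as above, a compact interval $J\subset(0,\infty)$, a continuous function $\omega:J\to[0,\omega_A)$, and $\varepsilon>0$. For every sufficiently large $M$ there is a source law, a product of two finite Gaussian mixtures, with the following properties. Below, $\approx$ means equality up to an additive error ε.*

*For every $\beta\in J$, every optimal model (5) with a factorized encoder satisfies (a)–(d).*

*(a) The second latent mixes the sources at the angle $\omega(\beta)$:*
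$$\mathbb E(z_1-s_1)^2+\mathbb E\big(z_2-s_1\sin\omega(\beta)-s_2\cos\omega(\beta)\big)^2\approx0,\qquad\frac{\rm TIE}{M^2\|a_2\|^2}\approx1-\cos\omega(\beta).$$

*(b) If $\omega(\beta)=0$, then ${\rm TIE}\approx\kappa+\varphi(\beta)$, without rescaling.*

*(c) Whatever the function ω is, $\Delta\approx\kappa+\varphi(\beta)$ and $\mathcal E\approx\beta+(N-2)/2$.*

*(d) ${\rm DLE}\approx\Lambda(\omega(\beta))$ and ${\rm MIE}\approx\kappa+\varphi(\beta)-\Lambda(\omega(\beta))$.*

*On the same data, every optimal model with a full encoder satisfies*

*(e) ${\rm TIE}\approx\varphi(\beta)$ for all $\beta\in J$.*

*Proof.* See Appendix B. ∎

Every nonnegative continuous function on $J$ is a multiple of some admissible $1-\cos\omega(\beta)$, so (a) realizes every shape. The zero set of ω can be any closed subset of $J$. On that set, TIE meets the lower bound of Proposition 1 up to $2\varepsilon$. Wherever $1-\cos\omega(\beta)\ge2\varepsilon$, it is of order $M^2$. Part (e) shows that conditional independence of the encoder causes the whole effect.

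**Corollary 4.** *Fix $A$ as above, $\beta^\circ>0$ and $\varepsilon>0$. For all large $M$ there is a source law for which optimal models (5) with factorized encoders satisfy*
$${\rm TIE}(\beta)\ge{\rm TIE}(\beta^\circ)+1\quad\text{for all }\beta\in(0,\infty)\text{ with }|\beta-\beta^\circ|\ge\varepsilon.$$
*If $\beta^\circ\ne1$, we may also require ${\rm TIE}(1)/{\rm TIE}(\beta^\circ)=\Omega(M^2)$.*

*Proof.* Choose $J$ containing 1 and $\beta^\circ$, with $\varphi\ge\varphi(\beta^\circ)+2$ at both endpoints. Apply Theorem 3 to $\omega(\beta)=\min\{|\beta-\beta^\circ|,\omega_A/2\}$ with a sufficiently small tolerance. Parts (a) and (b) handle $\beta\in J$. Outside $J$, Proposition 1 bounds TIE from below by Δ at the nearer endpoint, and (c) applies there. ∎

### C. The bound on robust switches has the optimal order

**Theorem 5.** *Fix $A$ as above and $J=[\beta_-,\beta_+]$ with $0<\beta_-<\beta_+$. There is $c_0>0$ such that, for every $n\ge1$ and all large $M$, some source law has the following properties in model (5) with a factorized encoder. We have $\Delta(1)\le\kappa+1$, and there are $n$ δ-robust switches in $J$ with $\delta=c_0/n^2$. Across these switches, TIE alternates between $o(M^2)$ and at least $c_0M^2$.*

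*Proof.* See Appendix B. ∎

### D. Construction of the source law

We first describe the idea. Mixing $s_1$ into $z_2$ at an angle ω makes the decoder columns closer to orthogonal. This saves about $\Lambda(\omega)$ in MIE, by the mechanism of [7], [9], and costs $\log\sec\omega$ in likelihood.

We give $s_2$ three rare, narrow *spikes*, which penalize every incorrect decoder. We then add much rarer *decoy* spikes, which reduce the penalty for selected decoders. The weight of a decoy sets a constant price for using it, and a small displacement of the decoy sets a price that depends on β. With these two prices, each selected decoder can be made to beat the true one on exactly one chosen interval.

For $J=[\beta_-,\beta_+]$, put $J^+=[\frac12\min(\beta_-,1),\,2\max(\beta_+,1)]$. The parameters, all independent of $M$, are:

- a number $\tau>0$;
- distinct angles $\omega_1,\dots,\omega_m\in(0,\pi/2)$;
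- prices $\lambda_j\in(0,\kappa]$ and $\mu_j>0$ for $1\le j\le m$.

We set $\omega_0=\lambda_0=\mu_0=0$. Choose real numbers $\sigma_1,\sigma_2,\sigma_3$ that are algebraically independent over the countable field generated by all $\sin\omega_j$ and $\cos\omega_j$. Choose $u\in\mathbb R^3$ with

$$\sum_l u_l=\sum_l\sigma_lu_l=0,\qquad\sum_lu_l^2=3. \tag{7}$$

Put $L=\log M$, $\alpha=6(\kappa+2)$ and $\zeta=\sqrt{2L/\alpha}\,/(M\|a_2\|)$. With $\nu\in\{\pm1\}$ and $l\in\{1,2,3\}$, the source laws are

$$\begin{aligned}p_1&=\tfrac12\sum_\nu\mathcal N(\nu,\tau M^{-2}),\\ p_2&=w_0\,\mathcal N(0,1)+\frac{\alpha}{3L}\sum_l\mathcal N(\sigma_l,M^{-4})+\sum_{j\ge1,\nu,l}M^{-\lambda_j/\alpha}\,\mathcal N(y_{j\nu l},M^{-4}),\\ y_{j\nu l}&=\nu\sin\omega_j+\big(\sigma_l+\zeta\sqrt{\mu_j}\,u_l\big)\cos\omega_j.\end{aligned} \tag{8}$$

The weight $w_0=1-O(1/L)$ normalizes $p_2$. We call the component $\mathcal N(0,1)$ the *slab*.

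Let $a_\perp$ be the component of $a_1$ orthogonal to $a_2$. Put $g_\perp=\|a_\perp\|^2$ and $g_t=\|a_1-ta_2\|^2\ge g_\perp$, so that $\kappa=\frac12\log(g_0/g_\perp)$. Define

$$\psi_t=\frac12\log\frac{1+\tau\gamma g_0}{1+\tau\gamma g_t}\le\kappa,\qquad h_t=\gamma\,\frac{1+\tau\gamma g_\perp}{1+\tau\gamma g_t},$$

$$F^0_\gamma=\frac12\log\frac{\gamma(1+\tau\gamma g_0)}{1+\tau g_\perp}+\frac{\gamma-1}{2}\Big(N-2+\frac1{1+\tau\gamma g_\perp}\Big).$$

With $t_j=\tan\omega_j$, the selected decoders and their excess costs are

$$D_j=[\,a_1-t_ja_2,\ a_2\sec\omega_j\,],\qquad G_j(\beta)=\log\sec\omega_j+\lambda_j+\mu_jh_{t_j}-\psi_{t_j}. \tag{9}$$

In particular $D_0=A$ and $G_0=0$. The next proposition reduces global optimization to comparing these finitely many functions.

**Proposition 6.** *For factorized encoders, uniformly in $\beta\in J^+$ as $M\to\infty$,*
$$\min F_\gamma=F^0_\gamma+\min_{0\le j\le m}G_j(\beta)+o(1).$$
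*Further, take any sequence of models with $M\to\infty$, $\beta_M\to\beta$ in $J^+$, and $F-F^0\le1$ at $\beta_M$. After passing to a subsequence and possibly changing the sign of $z_1$, one of the following holds.*

- *Type $j$, for some $0\le j\le m$: $(D,b)\to(D_j,0)$ and $\liminf(F-F^0)\ge G_j(\beta)$.*
- *Stray type: $\liminf(F-F^0)\ge\log\sec\omega_j$ for some $j\ge1$.*

*Proof.* See Appendix A. ∎

It remains to choose the prices so that each $G_j$ is negative on a prescribed interval.

**Proposition 7.** *Let $K\subset(0,\omega_A)$ be compact and let τ be sufficiently large. For every $\omega_j\in K$ and $\beta'<\beta''$ in $J^+$, there are $\lambda_j\in(0,\kappa]$ and $\mu_j>0$ such that*
$$G_j(\beta)=k_j(\beta)(\beta-\beta')(\beta-\beta''),\qquad k_j\ge c_1>0\ \text{ on }J^+.$$
*The constant $c_1$ depends only on $A,K,J^+,\tau$. The three quantities $\mu_j$, $\sup_{J^+}|G_j|$ and $\log\sec\omega_j+\lambda_j-\Lambda(\omega_j)$ are $O(1/\tau)$, with constants depending only on $A,K,J^+$.*

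*Proof.* Write $t=t_j$ and $v=\tau\gamma$. By (6), $g_t<g_0$. Differentiation gives
$$\frac{dh_t}{d\gamma}=\frac{1+2vg_\perp+v^2g_tg_\perp}{(1+vg_t)^2}>0,\qquad\frac{d\psi_t}{dh_t}=\frac{\tau(g_0-g_t)}{2(1+2vg_\perp+v^2g_tg_\perp)}\cdot\frac{1+vg_t}{1+vg_0}.$$
The last expression is positive, is $O(1/\tau)$, and has strictly negative derivative in $v$. So $\psi_t$ is an increasing, strongly concave function of $h_t$.

Define $\lambda_j$ and $\mu_j$ by letting $h\mapsto\log\sec\omega_j+\lambda_j+\mu_jh$ be its chord through the points corresponding to β′ and β″. The remainder formula for linear interpolation and compactness give the stated factorization.

The estimates follow from $\mu_j=O(1/\tau)$, $h_t\le\gamma$ and $\psi_t=\Lambda(\omega_j)+O(1/\tau)$. By (6), they imply $\lambda_j>0$ for large τ. Finally, evaluating the chord at β′ gives $\lambda_j\le\psi_t\le\kappa$. ∎

## V. Discussion and Conclusion

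The monotonicity results of [3] describe the reconstruction error and the ELBO, and they do not extend to the inference errors. In our examples the ELBO gap follows one fixed curve to any desired accuracy. Its two parts, DLE and MIE, trade off along a prescribed path. MIE is even smaller where the sources are entangled, so using it to select β can be misleading. The data likelihood does detect these failures.

The examples support the thesis of [3] that conditional independence causes the non-monotonic behavior, since a full encoder recovers the sources throughout the same range of β. They also show that this behavior need not have a single good region. What monotonicity does guarantee is that rapid switching requires small margins in the objective, and Proposition 2 and Theorem 5 determine the order of that trade-off.

These are worst-case results about population optima. The priors have fine structure that depends on $M$, and the proofs need very large $M$. We make no claim about typical data or training dynamics. Whether every shape also occurs with a standard Gaussian prior and unrestricted nonlinear decoders remains open.

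## Appendix A. Proof of Proposition 6

All estimates are uniform in $\beta\in J^+$, with the parameters of (8) fixed. We treat full encoders alongside factorized ones for later use.

### A. Optimizing the encoder

For a fixed decoder, let
$$\ell(x)=\min_q\Big[\tfrac\gamma2\mathbb E_q\|x-f(z)\|^2+D_{KL}(q\|p)\Big]\ge0.$$
The best objective for that decoder is $F_\gamma(D,b)=\mathbb E\ell+\frac N2\log2\pi-H$.

Write the prior as $\sum_kw_k\mathcal N(\bar z_k,V_k)$, where $k=(k_1,k_2)$ labels a pair of components. Put
$$\rho_k=x-f(\bar z_k),\qquad S_k=\beta I+M^2DV_kD^\top,$$
$$\Phi_k=-\log w_k+\tfrac12\sum_{i=1}^2\log\big(1+\gamma M^2(V_k)_{ii}\|d_i\|^2\big)+\tfrac12\rho_k^\top S_k^{-1}\rho_k.$$
For full encoders, replace the sum of logarithms by $\log\det(I+\gamma M^2V_kD^\top D)$. We claim that

$$-\log\sum_ke^{-\Phi_k}\le\ell\le\min_k\Phi_k. \tag{10}$$

First suppose that the prior is a single Gaussian component. Gaussians maximize entropy for given second moments, so a Gaussian $q$ is optimal. Minimizing over its mean and covariance gives $\Phi_k+\log w_k$. Since $p\ge w_k\mathcal N(\bar z_k,V_k)$, this proves the upper bound.

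For the lower bound, draw $z\sim q$, and then draw each label $k_i$ from its conditional law given $z_i$ under the prior. Adjoining these labels to both $q$ and $p$ leaves the KL divergence unchanged. If $q$ is a product law, so is its conditional law given $k$. With $\pi_k$ the probability of label $k$, the chain rule bounds the cost of $q$ below by
$$\sum_k\pi_k(\log\pi_k+\Phi_k)\ge-\log\sum_ke^{-\Phi_k}.$$

Optimal models exist for every $\beta>0$. Indeed, within each encoder class the KL sublevel sets are weakly compact, and the cost is lower semicontinuous. So the minimum defining ℓ is attained, admits a measurable selection, and is lower semicontinuous in $(D,b)$. By (10), $\ell(x)\to\infty$ as $(D,b)\to\infty$. Fatou's lemma then gives a minimizing decoder.

### B. Locating the decoder

Call a sequence of decoders *regular* if

$$d_1=a_1-ta_2+\frac{e_1}M,\qquad d_2=ra_2+\frac{e_2}M,\qquad b=-ca_2+\frac{e_0}M, \tag{11}$$

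where $e_i\perp a_2$ and $t,r,1/r,c,e_i$ are bounded. We show that if $F_\gamma$ is bounded above, then the decoders are regular, possibly after changing the sign of $z_1$.

Let $\tilde p$ be the model density of $x$ with noise variance β. By (3), $D_{KL}(p\|\tilde p)\le C$ for a constant $C$. The negative part of $\log(p/\tilde p)$ has expectation at most 1. So with $T=6(C+1)$, the event $p>e^T\tilde p$ has probability at most $1/6$.

Let $p^\nu$ be the Gaussian density of the data given the component $(\nu,\text{slab})$. For large $M$ we have $p\ge p^\nu/3$. Therefore $\tilde p\ge e^{-T}p^\nu/3$ on a set of $p^\nu$-probability at least $1/2$, and
$$\int\min(p^\nu,\tilde p)\ge e^{-T}/6.$$
The non-slab components of $\tilde p$ have total weight $o(1)$. Hence $p^\nu$ has overlap bounded away from zero with one of the two slab components of $\tilde p$.

For two Gaussian densities with covariances $S,S'$ and mean difference $v$, put $\bar S=(S+S')/2$. Their overlap is at most their Bhattacharyya coefficient,
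$$\frac{(\det S\det S')^{1/4}}{(\det\bar S)^{1/2}}\exp\big(-\tfrac18v^\top\bar S^{-1}v\big).$$
Diagonalizing $S$ and $S'$ simultaneously shows that a lower bound on this coefficient forces $S/C'\preceq S'\preceq C'S$ and $v^\top S^{-1}v=O(1)$.

In our case
$$S=I+\tau a_1a_1^\top+M^2a_2a_2^\top,\qquad S'=\beta I+\tau d_1d_1^\top+M^2d_2d_2^\top.$$
Call $v$ *short* if $v^\top S^{-1}v=O(1)$. This means that its component along $a_2$ is $O(M)$ and its orthogonal component is $O(1)$.

The means of $p^{+}$ and $p^{-}$ differ by $2Ma_1$, which is not short. So they are matched to different slab components. After a sign change if necessary, $M(\nu d_1+b-\nu a_1)$ is short for both ν. This gives the forms of $d_1$ and $b$ in (11). The relation $S'\preceq C'S$ makes $Md_2$ short, and $S\preceq C'S'$ bounds $|r|$ from below. Thus the decoders are regular.

### C. Averaging over the data

Consider regular decoders, and define
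$$Z(\nu,\sigma)=(\sigma+\nu t+c)/r.$$
We condition on the mixture component that generated $x$. Let ν be its sign, and let $\tilde\eta\sim\mathcal N(0,I+\tau a_1a_1^\top)$ collect the noise and the fluctuation of $s_1$.

Components $k$ with the opposite sign have $a_\perp^\top S_ka_\perp=O(1)$ and $a_\perp\cdot\rho_k=2\nu Mg_\perp+O(1+\|\tilde\eta\|)$. By Cauchy–Schwarz, they have $\Phi_k=\Omega(M^2)$ unless $\|\tilde\eta\|=\Omega(M)$.

*Slab data.* Here $x=M(\nu a_1+\xi a_2)+\tilde\eta$ with $\xi\sim\mathcal N(0,1)$. Write $Z=Z(\nu,\xi)$ and $e=e_0+\nu e_1+Ze_2$. For $k=(\nu,\text{slab})$,
$$\rho_k=Z\,Md_2+\tilde\eta-e.$$
Let $W$ be the inverse of $\beta I+\tau a_\perp a_\perp^\top$ on the orthogonal complement of $a_2$, extended by $Wa_2=0$. The Sherman–Morrison formula gives
$$M^2d_2^\top S_k^{-1}d_2=1+O(M^{-2}),\qquad S_k^{-1}Md_2=O(M^{-1}),\qquad S_k^{-1}=W+O(M^{-1}).$$
Consequently $\mathbb E\Phi_k=B+O(1/M)$, where

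$$B=\log\frac{2M\|a_2\|}{w_0}+\frac12\log\big(\gamma(1+\tau\gamma g_t)\big)+\frac12\Big[1+\frac{1+\tau g_\perp}{\beta+\tau g_\perp}+(N-2)\gamma\Big]+U+Q, \tag{12}$$

$$U=\log|r|+\frac{1+t^2+c^2}{2r^2}-\frac12\ge0,\qquad Q=\tfrac12\mathbb E\,e^\top We\ge0.$$
For full encoders, $g_t$ in (12) is replaced by $g_\perp$.

Outside an event of probability $O(M^{-1/2})$, we have $|\xi|,\|\tilde\eta\|\le L$, and $Z$ is at distance at least $M^{-1/2}$ from every spike and decoy center. There $\Phi_k=O(L^2)$, while all other components have $\Phi=\Omega(M)$. On the exceptional event we use $0\le\ell\le\Phi_k=O(L+\xi^2+\|\tilde\eta\|^2)$. By (10),

$$\mathbb E[\ell\mid\text{slab}]=B+O(M^{-1/3}). \tag{13}$$

*Spike data.* Here $x=M(\nu a_1+\sigma_la_2)+\tilde\eta$, where the covariance of $\tilde\eta$ has changed by $O(M^{-2})$. Each pair $(\nu,l)$ has probability $\alpha/(6L)$. Put $n_*=1+\|\tilde\eta\|$.

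The component $(\nu,\text{slab})$ has $\Phi=L+O(n_*^2)$. For a component $k$ with sign ν and a spike or decoy centered at $y$,
$$\rho_k=Mr\big(Z(\nu,\sigma_l)-y\big)a_2+O(n_*),\qquad a_2^\top S_k^{-1}a_2=h_t\|a_2\|^2+O(1/M).$$
Set $\lambda_y=0$ for the three spikes and $\lambda_y=\lambda_j$ for the decoys with index $j$. Then $-\log w_k=\lambda_yL/\alpha+O(\log L)$, and the other logarithms in $\Phi_k$ are bounded.

The two sides of (10) differ by $O(1)$. Also, for $a\ge0$ the function $X\mapsto\min\{L,a+X^2/2\}$ is $\sqrt{2L}$-Lipschitz. It follows that
$$\ell=\frac L\alpha P_{\nu l}+O(\sqrt L\,n_*+n_*^2),$$
where

$$P_{\nu l}=\min\Big\{\alpha,\ \min_y\Big[\lambda_y+h_tr^2\,\frac{(Z(\nu,\sigma_l)-y)^2}{\zeta^2}\Big]\Big\}. \tag{14}$$

Spike data therefore contribute $P+O(L^{-1/2})$ to $\mathbb E\ell$, where $P=\frac16\sum_{\nu,l}P_{\nu l}$.

*Decoy data.* These have probability $M^{-\Omega(1)}$. The slab component bounds their expected cost by $O(L)$, so they contribute $M^{-\Omega(1)}$.

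To evaluate $H$, take the true decoder, $\gamma=1$, and the class of all laws. Then $F_1=0$ and $U=Q=P=0$. Subtracting this case from the general expansion gives

$$F_\gamma(D,b)=F^0_\gamma-\psi_t+U+Q+P+o(1). \tag{15}$$

For full encoders, $\psi_t$ is replaced by $\psi_\perp=\frac12\log\frac{1+\tau\gamma g_0}{1+\tau\gamma g_\perp}\le\kappa$, which does not depend on the decoder.

### D. Matching the spikes

At $(D_j,0)$ we have $U=\log\sec\omega_j$ and $Q=0$, and (7) gives $P\le\lambda_j+\mu_jh_{t_j}$. This proves the upper bound on $\min F_\gamma$.

Now take a sequence with $F-F^0\le1$. By Part B it is regular, and we pass to a subsequence on which $(t,r,c)$ converges. By (15), $P\le1+\kappa+o(1)<\alpha/6$. So every $P_{\nu l}$ is less than α, and every $Z(\nu,\sigma_l)$ is within $O(\zeta)$ of a center.

Fix ν. The limit of $Z(\nu,\cdot)$ is a nonconstant affine map. It sends each $\sigma_l$ to a number of the form
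$$y_l=\pm\sin\omega_{j(l)}+\sigma_{\pi(l)}\cos\omega_{j(l)},\qquad 0\le j(l)\le m,\quad \pi(l)\in\{1,2,3\}.$$
Since the map is affine,
$$(y_2-y_1)(\sigma_3-\sigma_1)=(y_3-y_1)(\sigma_2-\sigma_1).$$
By algebraic independence, this is an identity of polynomials in $\sigma_1,\sigma_2,\sigma_3$. Hence $\sigma_2-\sigma_1$ divides $y_2-y_1$. The quotient is a nonzero constant, and it is also the quotient of $y_3-y_1$ by $\sigma_3-\sigma_1$.

Comparing coefficients gives $\{\pi(1),\pi(2)\}=\{1,2\}$ and $\{\pi(1),\pi(3)\}=\{1,3\}$. So π is the identity, and the three $y_l$ share the same cosine and the same constant term. The slope $1/r$ is common to both values of ν, and the cosines are distinct. Thus, for a single $j$ and some signs $\chi(\nu)$,
$$Z(\nu,\sigma)\to\chi(\nu)\sin\omega_j+\sigma\cos\omega_j.$$
In particular $r\to\sec\omega_j$, $t^2+c^2\to t_j^2$, and $U\to\log\sec\omega_j$.

Suppose $j\ge1$ and χ is not the identity. Then $t$ tends to $0$ or to $-t_j$. Since $a_1\cdot a_2>0$, this gives $\lim\psi_t\le0$. By (15), the sequence is of stray type.

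Otherwise $(D,b)\to(D_j,0)$. The only center near $Z(\nu,\sigma_l)$ is then $y_{j\nu l}$, where we write $y_{0\nu l}=\sigma_l$. So for large $M$,
$$P=\lambda_j+h_tX_M,\qquad X_M=\frac{r^2}{6\zeta^2}\sum_{\nu,l}\big(Z(\nu,\sigma_l)-y_{j\nu l}\big)^2.$$
By (7), $u$ is orthogonal to every affine function of $\sigma_l$. Hence $X_M\ge r^2\mu_j\cos^2\omega_j=\mu_j+o(1)$. Equation (15) becomes

$$F_\gamma(D,b)-F^0_\gamma=G_j(\beta)+Q+h_t(X_M-\mu_j)+o(1). \tag{16}$$

This proves the dichotomy. Applying it to optimal models along arbitrary convergent sequences $\beta_M$ gives the uniform lower bound on $\min F_\gamma$. ∎

We record one consequence. A sequence of optimal models cannot be stray, since $G_0=0$. By (16), its type $j$ satisfies

$$G_j(\beta)=\min_iG_i(\beta),\qquad Q\to0,\qquad X_M\to\mu_j. \tag{17}$$

## Appendix B. Proofs of Theorems 3 and 5

### A. Inference error of a sequence of type j

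By (3) and (4), $F_\gamma$, $\mathcal E$ and Δ are bounded along such a sequence. Both $x-M(Dz+b)$ and $x-MAs$ are therefore bounded in $L^2$, and $Dz+b-As\to0$ in $L^2$. Since $(D,b)\to(D_j,0)$ and $D_j$ has full column rank,

$$z-(s_1,\ s_1\sin\omega_j+s_2\cos\omega_j)^\top\to0\quad\text{in }L^2. \tag{18}$$

The sign of $z_1$ thus agrees with our convention. Using (2) and $\mathbb Ess^\top\to I$,

$$\frac{\rm TIE}{M^2}=\tfrac12\mathbb E\|A(s-z)\|^2+o(1)\to\|a_2\|^2(1-\cos\omega_j). \tag{19}$$

### B. Proof of Theorem 3

*Choice of parameters.* Fix a small $\varepsilon'>0$. Cover the compact set $\{\beta\in J:\omega(\beta)\ge\varepsilon'\}$ by the interiors of finitely many closed intervals $I_j\subset J^+$. Choose them short enough to avoid the zero set of ω and to admit distinct angles $\omega_j\in(0,\omega_A)$ with $|\omega_j-\omega(\beta)|\le\varepsilon'$ on $I_j\cap J$. Then take τ large, and apply Proposition 7 to each $\omega_j$ and the endpoints of $I_j$.

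Suppose $j$ minimizes $G_j(\beta)$ at some $\beta\in J$. If $j\ge1$, then $G_j(\beta)\le0$, so $\beta\in I_j$. If $j=0$, then β is interior to no $I_i$, so $\omega(\beta)<\varepsilon'$. In both cases

$$|\omega_j-\omega(\beta)|\le\varepsilon',\qquad\text{and }j=0\text{ whenever }\omega(\beta)=0. \tag{20}$$

If the theorem failed for arbitrarily large $M$, it would fail along a sequence of optimal models with $\beta_M\to\beta\in J$ and with a fixed type $j$. It therefore suffices to prove each claim along such sequences, with limiting errors that are small when ε′ is small and τ is then large.

*Part (a).* This follows from (17)–(20).

*Part (c).* By Propositions 6 and 7, uniformly on $J^+$,
$$\min F_\gamma=\kappa+\log\gamma+\tfrac12(N-2)(\gamma-1)+O(1/\tau)+o(1).$$
An optimal model at γ satisfies $\min F_{\gamma'}\le\min F_\gamma+(\gamma'-\gamma)\mathcal E$ for every γ′. Taking $\gamma'=\gamma\pm\tau^{-1/2}$ gives
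$$\mathcal E=\beta+\tfrac12(N-2)+O(\tau^{-1/2})+o(1).$$
Then (2) gives $\Delta=\kappa+\varphi(\beta)+O(\tau^{-1/2})+o(1)$.

*Part (d).* DLE is the value of $F_1(D,b)$ when the encoder may be any law. Since $F_1^0=\psi_\perp$ at $\gamma=1$, the full version of (15) gives ${\rm DLE}=U+Q+P+o(1)$, with the right side evaluated at $\gamma=1$.

The matrices $W$ for different $\beta\in J^+$ are comparable, so (17) gives $Q\to0$ at $\gamma=1$ too. By (14) and $h_t\le1$ at $\gamma=1$, we have $\lambda_j\le P\le\lambda_j+X_M$ for large $M$. Since $X_M\to\mu_j$, Proposition 7 yields
$${\rm DLE}=\Lambda(\omega_j)+O(1/\tau)+o(1).$$
Now use (20), the uniform continuity of Λ on $[0,\omega_A]$, and ${\rm MIE}=\Delta-{\rm DLE}$.

*Part (b).* The zero set of ω is closed, so (20) gives $j=0$. By (17), $X_M\to0$. Hence $t$, $c$ and $r-1$ are $o(\zeta)$, and
$$v_{\nu l}:=M\big[(A-D)(\nu,\sigma_l)^\top-b\big]=o(\sqrt L).$$
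We improve this to $v_{\nu l}\to0$ by comparing $(D,b)$ with $(A,0)$ more precisely.

By (12), (13) and $U,Q\ge0$, the slab contribution at $(D,b)$ is at least that at $(A,0)$, minus $O(M^{-1/3})$. Both decoy contributions are $M^{-\Omega(1)}$.

For data from the spike component $k=(\nu,l)$, we have $\rho_k=\tilde\eta+v_{\nu l}$ and $S_k=\beta I+\tau a_1a_1^\top+O(\zeta)$. The event $\|\tilde\eta\|^2\le\beta L/4$ fails with probability $M^{-\Omega(1)}$. On this event $\Phi_k\le L/2$, while every other component has $\Phi\ge L-O(1)$. Off it we use $0\le\ell\le\Phi_k$. Thus (10) gives
$$\mathbb E[\ell\mid k]=\mathbb E[\Phi_k\mid k]+O(M^{-\Omega(1)})$$
for both decoders. The two values of $\mathbb E[\Phi_k\mid k]$ differ by $\frac12v_{\nu l}^\top S_k^{-1}v_{\nu l}+O(\zeta)$. Optimality now gives
$$0\ge F_\gamma(D,b)-F_\gamma(A,0)\ge\frac{\alpha}{12L}\sum_{\nu,l}v_{\nu l}^\top S_k^{-1}v_{\nu l}-M^{-\Omega(1)}.$$
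Since $S_k$ is bounded, every $v_{\nu l}$ tends to zero.

The points $(\nu,\sigma_l)$ affinely span the plane, so $M(D-A)\to0$ and $Mb\to0$. As $z$ is bounded in $L^2$, we get $f(z)-f_{\rm true}(z)\to0$ in $L^2$. Then (2) gives ${\rm TIE}=\Delta+o(1)$, and (c) finishes the proof of (b).

*Part (e).* For full encoders, the decoder enters (15) only through $U+Q+P\ge0$, which vanishes at $(A,0)$. The matching argument of Appendix A still applies and gives $U\to\log\sec\omega_j$. So optimal sequences have $j=0$, $Q\to0$ and $X_M\to0$. The optimal value is $F_\gamma^0-\psi_\perp+o(1)$, where $\psi_\perp=\kappa+O(1/\tau)$. The proofs of (18), (c) and (b) now apply with κ removed from the optimal value, and give ${\rm TIE}=\varphi(\beta)+O(\tau^{-1/2})+o(1)$. ∎

### C. Proof of Theorem 5

Take $K=[\omega_A/3,\omega_A/2]$, and fix τ and $c_1$ from Proposition 7. These do not depend on $n$. Put $d=(\beta_+-\beta_-)/n$ and $\beta_i=\beta_-+id$.

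For each odd $i\le n$, choose a distinct angle in $K$, and apply Proposition 7 to the endpoints $\beta_i\pm d/2$. At each odd grid point, some $G_j$ is then at most $-c_1d^2/4$. At each even grid point, every $G_j$ with $j\ge1$ is at least $3c_1d^2/4$.

Choose $c_0$, independently of $n$, so small that
$$\delta=c_0/n^2<\min\{c_1d^2/4,\ \log\sec(\omega_A/3),\ 1\}.$$
Proposition 6 applies to every sequence of δ-optimal models. At an even grid point it allows only type 0. At an odd grid point $\limsup(F-F^0)<0$, so it allows only types $j\ge1$.

By (19), ${\rm TIE}/M^2\to0$ in the first case, while $\liminf{\rm TIE}/M^2\ge\|a_2\|^2(1-\cos(\omega_A/3))$ in the second. After decreasing $c_0$ if necessary, this gives the required switches for all large $M$. Finally, $\Delta(1)\le F^0_1+o(1)\le\kappa+o(1)$. ∎
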